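# MAXIMUM LIKELIHOOD DOES NOT SPLIT POPULATIONS: LIMIT LAW AND WASSERSTEIN RISK FOR STRONGLY IDENTIFIABLE MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observations come from a fixed finite mixture of a smooth family satisfying a third order identifiability condition, with parameters interior to a compact box of $\mathbb R^k$. The likelihood is maximized over mixing distributions on the box with too many atoms, or over all of them (the NPMLE). We derive the limit law of the estimator. Asymptotically, each true population is fitted by exactly one atom, and the other atoms have weights of order $n^{-1/2}$ and random limiting positions. The number of atoms therefore converges in distribution, and the Wasserstein error $W_1$ is of order $n^{-1/2}$ in probability, where the known bounds give $n^{-1/4}$. Under stronger smoothness, identifiability and moment conditions, the expected error is at least of order $n^{-1/2}\log n$. For a scalar parameter this order is exact, for every finite amount of overfitting and for the Gaussian and Poisson NPMLE.

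## 1. Introduction

Dacunha-Castelle and Gassiat (1997) obtained the limit of the likelihood ratio for one population against several. Their limit is the larger of two terms, which reflect two uses of a superfluous component. It may receive a weight of order $n^{-1/2}$ away from the true population. Or it may approach that population, as when the population is split into two parts at distance $n^{-1/4}$. Later work extended the limit theorem to several populations and to general mixing distributions; see Dacunha-Castelle and Gassiat (1999), Liu and Shao (2003) and Azaïs, Gassiat and Mercadier (2009).

We ask which of the two possibilities maximum likelihood actually chooses. The answer determines how well the populations are estimated.

Splitting is the source of the lower bound $n^{-1/4}$ of Chen (1995), and the available upper bounds for maximum likelihood allow for it.

- For overfitted finite mixtures, Ho and Nguyen (2016) obtain the Wasserstein rate $n^{-1/4}$ up to logarithms. Manole and Ho (2022) confine this rate to the populations fitted by several atoms. Le, Pham, Rinaldo and Ho (2026) obtain weak limits for the fitted density, and for the $W_2$ error on the scale $n^{-1/4}$.
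- For the Gaussian and Poisson nonparametric maximum likelihood estimator (NPMLE), Zhang and Volgushev (2026) obtain the rate $n^{-1/4}$ at a finite mixture.
- Han, Shen and Wu (2026) show that the Gaussian NPMLE then has $O_P(1)$ atoms. They leave open whether this number converges in distribution, and what happens for other families.

Pointwise rates close or equal to $n^{-1/2}$ have been reached by selecting the order (Heinrich and Kahn (2018)) or by merging fitted atoms (Guha, Ho and Nguyen (2021)). Rousseau and Mengersen (2011) show that suitable priors empty the superfluous components.

We prove that maximum likelihood empties them by itself. To see why, fit two populations to a single one with scalar parameter $\gamma_1$, and let $\hat g$ be the fitted density. The likelihood equations say that
$$D_n(\gamma)=\frac1{\sqrt n}\sum_{i=1}^n\Big(\frac{f_\gamma}{\hat g}(X_i)-1\Big)\tag{1.1}$$
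has a double zero at each interior fitted atom. If both atoms tend to $\gamma_1$, the limit of $D_n$ has a fourfold zero there. But the limit of $\sqrt n(\hat g-f_{\gamma_1})$ is then a combination of only three functions, $f_{\gamma_1}$, $f'_{\gamma_1}$ and $f''_{\gamma_1}$. Four nondegenerate Gaussian equations in three unknowns have almost surely no solution.

We make this argument rigorous in every dimension and for any number of fitted atoms, including the NPMLE. This gives the limit law of all the atoms and weights, and answers the question on the number of atoms. A finite sample version of the count shows that, for a scalar parameter and under the conditions of Section 3.2, $\sqrt n\,W_1$ exceeds $x$ with probability of exact order $1/x$, up to $x$ of order $n^{1/4}$. An error of size $n^{-1/4}$ thus has probability of order $n^{-1/4}$, and the risk is of order $n^{-1/2}\log n$.

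Section 2 gives the assumptions and the tangent cone. Section 3 states the results, Section 4 contains applications and remarks, and Section 5 contains the proofs.

## 2. The model and its tangent cone

Let $\Gamma\subset\mathbb R^k$ be a product of compact intervals and $(f_\gamma)_{\gamma\in\Gamma}$ a family of densities with respect to a measure $\nu$ on a Euclidean space. Write $\mathcal G_p$ for the probability measures on $\Gamma$ with at most $p$ support points, and $\mathcal G_\infty$ for all probability measures on $\Gamma$. Put $g_G=\int f_\gamma\,dG$.

The observations $X_1,\dots,X_n$ are i.i.d. with density $g_0=g_{G_0}>0$, where
$$G_0=\sum_{j=1}^q\pi_j\delta_{\gamma_j},\qquad \pi_j>0,$$
and the $\gamma_j$ are distinct interior points of $\Gamma$. Fix $q<p\le\infty$. Let $\hat G_n$ be any measurable maximizer over $\mathcal G_p$ of $l_n(G)=\sum_i\log g_G(X_i)$. The loss $W_1(G,G_0)$ is the supremum of $\int u\,d(G-G_0)$ over 1-Lipschitz functions $u$.

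Let $H=L^2(g_0\nu)$ and $\varphi_\gamma=f_\gamma/g_0$, and let $\Phi(x)$ be the function $\gamma\mapsto\varphi_\gamma(x)$. For $r\ge3$, let $E=C^r(\Gamma)$, normed by the largest supremum norm of a derivative of order at most $r$. For $T$ in the dual $E^*$, put $h_T(x)=T(\Phi(x))$. We write $\partial^\alpha\delta_\gamma$ for the functional $u\mapsto\partial^\alpha u(\gamma)$.

**(S$_r$)** For every $x$, $\Phi(x)\in C^{r+1}(\Gamma)$, and $\|\Phi\|_{C^{r+1}}\in H$.

**(I$_r$)** If $T\in C^r(\Gamma)^*$ and $h_T=0$ in $H$, then $T=0$.

The limit law needs these assumptions for $r=3$ only. The risk bounds use:

**(M)** For every $r$, (S$_r$) and (I$_r$) hold, and $\|\Phi(X_1)\|_{C^r}$ has moments of all orders.

The upper bound on the risk of the NPMLE, for $k=1$, also uses:

**(A)** There are constants $C_0$ and $C_s$ $(s\ge2)$, and functions $u_l\in H$, such that for all $l\ge0$ and $\gamma\in\Gamma$,
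$$\langle u_l,\varphi_\gamma\rangle_H=\gamma^l,\qquad \|u_l\|_H+\|\partial^l\varphi_\gamma\|_H\le C_0^{l+1}\sqrt{l!},\qquad \|\partial^l\varphi_\gamma\|_{L^s(g_0\nu)}\le(l+2)^{C_s(l+1)}.$$

COMMENTS ON THE ASSUMPTIONS.

- Gaussian location and Poisson families satisfy all of them; see Section 4.1.
- When $p<\infty$, the proofs of Theorems 3.1 and 3.2 apply (I$_3$) only to finitely supported $T$. This is the usual strong identifiability of order three.

**The cone.** Normalized Taylor remainders are a standard description of the local geometry of mixtures; see Gassiat and van Handel (2014). We use the following version.

Let $L$ be the span of the $\delta_{\gamma_j}$ and their first derivatives, and put $\rho(\gamma)=\prod_j|\gamma-\gamma_j|^2$. Choose smooth functions $0\le\chi_j\le1$, equal to $1$ near $\gamma_j$ and supported in small disjoint balls. For $\gamma\notin\{\gamma_1,\dots,\gamma_q\}$, define $R_\gamma\in E^*$ by
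$$R_\gamma u=\frac{1}{\rho(\gamma)}\Big(u(\gamma)-\sum_j\chi_j(\gamma)\big[u(\gamma_j)+\nabla u(\gamma_j)\cdot(\gamma-\gamma_j)\big]\Big).$$
Write $\rho=|\gamma-\gamma_j|^2\rho_j$. For a unit vector $e$ and small $t$,
$$R_{\gamma_j+te}\,u=\frac1{\rho_j(\gamma_j+te)}\int_0^1(1-s)\,\partial_e^2u(\gamma_j+ste)\,ds.\tag{2.1}$$

Let $\mathcal B$ be $\Gamma$ with each $\gamma_j$ replaced by the set of lines through it. This is a compact manifold with corners, with local coordinates $(t,e)\sim(-t,-e)$ near these lines. By (2.1), $R$ extends to a norm continuous map $\beta\mapsto R_\beta$ on $\mathcal B$. Define
$$K_p=\Big\{\ell+\int_{\mathcal B} R_\beta\,d\mu(\beta):\ \ell\in L,\ \mu\ge0\text{ finite},\ |\operatorname{supp}\mu|\le p-q\Big\},$$
with no restriction on the support if $p=\infty$. For $G\in\mathcal G_p$ we have $G-G_0\in K_{p+q}$, with $\mu=\rho\, G$.

The cone $K_p$ has a dense subset $K_p^\circ$, consisting of the functionals
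$$T=\sum_{j=1}^q\big(a_j\delta_{\gamma_j}+b_j\cdot\nabla\delta_{\gamma_j}\big)+\sum_{i=1}^N\lambda_i\delta_{\eta_i}.\tag{2.2}$$
Here $N\le p-q$ is finite, $\lambda_i>0$, and the $\eta_i$ are distinct points of $\Gamma\setminus\{\gamma_1,\dots,\gamma_q\}$. Splitting a population at scale $n^{-1/4}$ produces a second derivative at $\gamma_j$, and hence an element outside $K_p^\circ$.

## 3. Asymptotic results

### 3.1. The limit law

For $w\in E$, put
$$Q_w(T)=T(w)-\tfrac12\|h_T\|_H^2 .$$
Let $\xi$ be the centered Gaussian element of $E$ with covariance $\langle\varphi_\gamma,\varphi_{\gamma'}\rangle_H-1$. The variable $\Lambda_p=2(\max_{K_p}Q_\xi-\max_LQ_\xi)$ is the usual limit of the likelihood ratio statistic for $q$ against $p$ populations.

**THEOREM 3.1.** *Assume (S$_3$) and (I$_3$), and let $q<p\le\infty$. Almost surely, $Q_\xi$ has a unique maximizer $\hat T$ on $K_p$. It belongs to $K_p^\circ$ and satisfies $\hat T(1)=0$. If $p=\infty$, its number $N$ of additional atoms satisfies $\mathbb EN\le\mathbb E\Lambda_\infty<\infty$.*

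In the next theorem, $N,a_j,b_j,\lambda_i,\eta_i$ are the parameters of $\hat T$ in (2.2).

**THEOREM 3.2.** *Under the same assumptions, $\xi$ and one sample of each size $n$ can be realized on a common probability space so that the following holds almost surely. For all large $n$, $\hat G_n$ has exactly $q+N$ atoms,*
$$\hat G_n=\sum_{j=1}^q\hat\pi_j\delta_{\hat\gamma_j}+\sum_{i=1}^N\hat w_i\delta_{\hat\eta_i},$$
*and*
$$\sqrt n(\hat\pi_j-\pi_j)\to a_j,\qquad\sqrt n(\hat\gamma_j-\gamma_j)\to b_j/\pi_j,\qquad\sqrt n\,\hat w_i\to\lambda_i,\qquad\hat\eta_i\to\eta_i .$$
*In particular, $|\operatorname{supp}\hat G_n|$ converges in distribution to $q+N$, and $\sqrt n\,W_1(\hat G_n,G_0)$ converges in distribution to the finite variable*
$$\sum_j|b_j|+\sup_{\operatorname{Lip}(u)\le1}\Big(\sum_ja_ju(\gamma_j)+\sum_i\lambda_iu(\eta_i)\Big).\tag{3.1}$$

### 3.2. Tails and risk

The constants below may depend on the family, $\Gamma$, $G_0$ and $p$.

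**THEOREM 3.3.** *Assume (M), with any $k\ge1$ and $q<p\le\infty$. There is $c>0$ such that, for all large $n$,*
$$\mathbb P\big(\sqrt n\,W_1(\hat G_n,G_0)>x\big)\ge c/x\qquad\text{for }1\le x\le c\,n^{1/4}.$$

**THEOREM 3.4.** *Let $k=1$ and assume (M). If $p=\infty$, assume also (A). There is $C$ such that, for all $n$,*
$$\mathbb P\big(\sqrt n\,W_1(\hat G_n,G_0)>x\big)\le C/x\qquad\text{for }x\ge1.$$

Since $W_1\le\operatorname{diam}\Gamma$, integration in $x$ gives:

**COROLLARY 3.5.** *Under the assumptions of Theorem 3.4,*
$$\mathbb E\,W_1(\hat G_n,G_0)\asymp\frac{\log n}{\sqrt n}.$$
*The lower bound holds in every dimension under (M).*

## 4. Applications and remarks

### 4.1. Gaussian and Poisson mixtures

Let $f_\gamma$ be the density of $\mathcal N(\gamma,I_k)$, or a product of Poisson densities with $\Gamma\subset(0,\infty)^k$. Since $g_0\ge\pi_1f_{\gamma_1}$, we have $\|\Phi(x)\|_{C^r}\le C_re^{C_r|x|}$, and this has all moments.

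If $h_T=0$, then $T$ annihilates every polynomial multiple of $\gamma\mapsto f_\gamma(0)$. This is immediate in the Poisson case, and follows by differentiating in $x$ at $0$ in the Gaussian case. Polynomials are dense in $C^r(\Gamma)$, so $T=0$. Hence (M) holds.

For (A), let $k=1$. Take for $u_l$ the Hermite polynomial $H_l(x)$, or the falling factorial $(x)_l$. Under the parameter $a$, their means are $a^l$ and their second moments are
$$\sum_j\binom lj^2j!\,a^{2l-2j}\le l!\,(1+a^2)^l,\qquad\sum_j\binom lj^2j!\,a^{2l-j}\le l!\,(a+a^2)^l .$$
The ratio $\partial^lf_\gamma/f_\gamma$ equals $H_l(x-\gamma)$, or $\sum_j\binom lj(-1)^{l-j}\gamma^{-j}(x)_j$. For fixed $s$, the function $f_\gamma^s/f_{\gamma_1}^{s-1}$ is a bounded multiple of a density of the same family with bounded parameter. The case $s=2$ gives the bound on $\|\partial^l\varphi_\gamma\|_H$. The inequalities $|H_l(y)|\le(|y|+l)^l$ and $(x)_l\le x^l$ give the $L^s$ bounds.

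### 4.2. One population against two

Take $k=q=1$ and $p=2$, and allow shifts of the true atom in both directions. The two terms in Theorem 4.3 of Dacunha-Castelle and Gassiat (1997) are then the suprema of $Q_\xi$ over $K_2^\circ$ and over $L+\mathbb R_+\partial^2\delta_{\gamma_1}$. By density, the second never exceeds the first. Theorem 3.1 shows that it is almost surely strictly smaller on the event where its second order part is nonzero.

### 4.3. Scope of the results

By Theorem 3.2, counting the atoms of weight above $\tau_n$ estimates $q$ consistently whenever $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. No merging step is needed.

The results are pointwise in $G_0$ and agree with the minimax lower bounds. Suppose that the truth is a contiguous alternative in which an atom is really split at scale $n^{-1/4}$. Then $\hat G_n$ is still within $O_P(n^{-1/2})$ of $G_0$, so it misses the truth by a distance of order $n^{-1/4}$. The rate in $W_2$ is not improved, because moving a mass $n^{-1/2}$ over a fixed distance costs $n^{-1/4}$ in that metric.

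We do not prove the upper bound of Corollary 3.5 for $k\ge2$. Unbounded parameter sets and normal mixtures with unknown variances are outside our assumptions.

## 5. Proofs

We write $P_n$ for the empirical measure. Define $\mathcal C,\mathcal C_n:E^*\to E$ by $\mathcal CT=\mathbb E[h_T\Phi]$ and $\mathcal C_nT=P_n[h_T\Phi]$. Then $S(\mathcal CT)=\langle h_S,h_T\rangle_H$, $h_{G_0}=1$ and $\mathcal CG_0=1$. The *residual* $D=w-\mathcal CT$ satisfies
$$Q_w(T')-Q_w(T)=(T'-T)(D)-\tfrac12\|h_{T'-T}\|_H^2.\tag{5.1}$$

A coordinate of a point of $\Gamma$ is *frozen* if it is an endpoint of its interval, and *free* otherwise. The *face* of the point is the relatively open set obtained by varying its free coordinates. A *contact point* of a function is a point at which the function and its derivatives in the free coordinates vanish.

### 5.1. Preliminary lemmas

In this subsection (S$_r$) and (I$_r$) hold for some $r\ge3$.

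**LEMMA 5.1.**

(i) *$K_p$ is closed and its bounded subsets are relatively compact. There is $\kappa>0$ with $\|h_T\|_H^2\ge\kappa\|T\|^2$ on $K_{p+q}$.*

(ii) *If $G_n\in\mathcal G_p$, every limit point of $\sqrt n(G_n-G_0)$ lies in $K_p$.*

(iii) *Every $T\in K_p^\circ$ with $T(1)=0$ is the limit of such a sequence.*

*Proof.* (i) The space $L$ annihilates $\rho$, and $R_\beta\rho=1$. Hence $\mu(\mathcal B)=T(\rho)$, and a bound on $T$ bounds both $\mu$ and $\ell$. Measures of bounded mass with at most $p-q$ support points form a weakly compact set. The map $\mu\mapsto\int R\,d\mu$ is continuous from the weak topology to the norm topology, since $R$ is continuous on a compact space. This proves the first statement. By (I$_r$), $\|h_T\|_H$ has a positive minimum on the compact unit sphere of $K_{p+q}$.

(ii) Only $p<\infty$ needs proof. Pass to a subsequence along which all atoms converge, with $m_j\ge1$ of them tending to $\gamma_j$. The other atoms contribute at most $p-\sum m_j$ support points to $\mu$.

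Modulo $L$, the cluster at $\gamma_j$, with atoms $\theta_i$ and weights $w_i$, contributes $\operatorname{tr}(A_j\nabla^2)\delta_{\gamma_j}$, where
$$A_j=\lim\tfrac12\sqrt n\sum_iw_i(\theta_i-\gamma_j)(\theta_i-\gamma_j)^T .$$
Testing against a function equal to $\gamma-\gamma_j$ near $\gamma_j$, and to zero near the other limits, gives $\sum_i w_i(\theta_i-\gamma_j)=O(n^{-1/2})$. We may therefore replace $\gamma_j$ by the barycenter of the cluster in the formula for $A_j$. Hence $\operatorname{rank}A_j\le m_j-1$, and by (2.1) the cluster needs at most $m_j-1$ support points. The total is at most $p-q$.

(iii) Put the weight $\tilde\pi_j=\pi_j+a_j/\sqrt n$ at $\tilde\gamma_j=\gamma_j+b_j/(\tilde\pi_j\sqrt n)$, and the weight $\lambda_i/\sqrt n$ at $\eta_i$. □

Put $B=\|\Phi\|_E\ge1$ and
$$\xi_n=\sqrt n(P_n\Phi-1),\qquad T_n=\sqrt n(\hat G_n-G_0),\qquad \Delta_n=\|\mathcal C_n-\mathcal C\|+n^{-1/2}P_nB^3 .$$
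Let $D_n$ be given by (1.1) with $\hat g=g_{\hat G_n}$. Expanding the denominator gives
$$D_n=\xi_n-\mathcal C_nT_n+n^{-1/2}P_n\Big[\frac{h_{T_n}^2\Phi}{1+h_{T_n}/\sqrt n}\Big].\tag{5.2}$$
Part (i) of the next lemma is a variant of an inequality of Gassiat (2002).

**LEMMA 5.2.**

(i) *If $\|\mathcal C_n-\mathcal C\|+P_nB^21_{B>b}\le\kappa/2$, then $\|T_n\|\le C_b\|\xi_n\|$.*

(ii) *If $T=\sqrt n(G-G_0)$ and $\|T\|\max_iB(X_i)\le\sqrt n/2$, then*
$$|l_n(G)-l_n(G_0)-Q_{\xi_n}(T)|\le(\|T\|^2+\|T\|^3)\Delta_n .$$

(iii) *Every support point of $\hat G_n$ is a contact point of $D_n$.*

*Proof.* We have $g_G/g_0=1+y$ with $y=h_T/\sqrt n$, and $|y|\le2B$.

For (i), use $\log(1+y)\le y-y^2/(2(1+2b)^2)$ where $B\le b$, and $\log(1+y)\le y$ elsewhere. This gives
$$0\le l_n(\hat G_n)-l_n(G_0)\le T_n(\xi_n)-\frac{\kappa\|T_n\|^2}{4(1+2b)^2}.$$
Part (ii) follows from $|\log(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le1/2$.

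For (iii) with $p<\infty$, differentiate the likelihood along $\hat G_n+s(\delta_\theta-\hat G_n)$ and in the free coordinates of an atom $\theta$. For $p=\infty$, optimality gives $D_n\le0$. Since $\int D_n\,d\hat G_n=0$, every support point is a zero and a maximum of $D_n$. □

The next lemma is a form of Bulinskaya's lemma; see Azaïs and Wschebor (2009). Han, Shen and Wu (2026) use a related count of equations and unknowns on complex spheres.

**LEMMA 5.3.** *Let $\xi^+$ be a centered Gaussian element of $E$ with covariance $\langle\varphi_\gamma,\varphi_{\gamma'}\rangle_H$. Let $T,S_0,\dots,S_m$ be locally Lipschitz maps from an $m$-dimensional manifold to $E^*$, with $S_0(t),\dots,S_m(t)$ linearly independent for every $t$. Almost surely, no $t$ satisfies*
$$S_i(t)\big(\xi^+-\mathcal CT(t)\big)=0,\qquad i=0,\dots,m.$$

*Proof.* It suffices to consider a compact cube in a chart, on the event $\|\xi^+\|\le y$. There the vector $F(t)$ of left-hand sides has a deterministic Lipschitz constant. By (I$_r$) and compactness, the Gaussian densities of the $F(t)$ are uniformly bounded. A zero forces $|F|\le C\varepsilon$ at one of $O(\varepsilon^{-m})$ grid points. This has probability $O(\varepsilon^{-m}\varepsilon^{m+1})$, which tends to zero. □

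### 5.2. The limit law

**PROOF OF THEOREM 3.1.** Take $r=3$. Let $\xi^+=\xi+\zeta$, where $\zeta$ is an independent standard normal variable, viewed as a constant function. It has the covariance required in Lemma 5.3. Since $G_0(\xi)=0$,
$$Q_{\xi^+}(T+\zeta G_0)=Q_\xi(T)+\zeta^2/2.$$
As $G_0\in L$, the maximizers for $\xi^+$ and for $\xi$ differ by $\zeta G_0$ and have the same residual. We may thus work with $\xi^+$. Maximizers exist by Lemma 5.1(i). Varying a maximizer of $Q_\xi$ along $G_0$ shows that it annihilates constants.

*Uniqueness.* The value $V(w)=\max_{K_p}Q_w$ is convex in $w$, and $0\le V(w)\le C\|w\|^2$. Fix $\gamma$. The element $\xi^+$ is a nondegenerate Gaussian multiple of $\mathcal C\delta_\gamma$ plus an independent term. A convex function on the line is differentiable almost everywhere, so $s\mapsto V(\xi^++s\,\mathcal C\delta_\gamma)$ is almost surely differentiable at $0$.

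Every maximizer $T$ provides the subgradient $T(\mathcal C\delta_\gamma)=(\mathcal CT)(\gamma)$. Letting $\gamma$ range over a countable dense set, we see that all maximizers have the same $\mathcal CT$. They then have the same $h_T$, and so coincide. Denote the maximizer by $T^+$.

*Finite support when $p=\infty$.* Let $\theta_1,\theta_2,\dots$ be distinct and dense in $\Gamma\setminus\{\gamma_1,\dots,\gamma_q\}$. Let $T^{(m)}$ maximize $Q_{\xi^+}$ over $L+\sum_{i\le m}\mathbb R_+\delta_{\theta_i}$, and let $N_m$ be the number of $\theta_i$ with a positive coefficient.

The function $h_{T^{(m)}}$ is the projection $\Pi Z$ of a finite dimensional standard Gaussian vector on a polyhedral cone. Almost everywhere, $\Pi$ is locally an orthogonal projection of rank $\dim L+N_m$. Gaussian integration by parts, as in Meyer and Woodroofe (2000), gives
$$\dim L+\mathbb EN_m=\mathbb E\langle Z,\Pi Z\rangle=2\,\mathbb EQ_{\xi^+}(T^{(m)})\le2\,\mathbb EV(\xi^+)=\dim L+\mathbb E\Lambda_\infty<\infty .$$
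By Fatou's lemma, $\mathbb E\liminf N_m\le\mathbb E\Lambda_\infty$.

These cones increase to a dense subset of $K_\infty$, so compactness and uniqueness give $T^{(m)}\to T^+$. Each $K_{q+j}$ is closed, and therefore $T^+\in K_{q+\liminf N_m}$. This proves finite support and the bound on $\mathbb EN$.

*No second derivatives.* For every $p$ we now have
$$T^+=\ell+\sum_j\operatorname{tr}(A_j\nabla^2)\delta_{\gamma_j}+\sum_{i\le N}\lambda_i\delta_{\eta_i},\qquad A_j\succeq0,\quad N+\sum_j\operatorname{rank}A_j\le p-q,$$
with $N$ finite and $\lambda_i,\eta_i$ as in (2.2). Fix $N$, the ranks of the $A_j$ and the faces of the $\eta_i$; there are countably many choices. The parameters $t=(\ell,A,\lambda,\eta)$ then range over a manifold of some dimension $m$, and all the corresponding functionals $T(t)$ lie in $K_p$.

In a chart, the derivatives $\partial_iT(t)$ are locally Lipschitz. They are linearly independent, because the functionals $\partial^\alpha\delta_\gamma$ are. By (5.1), the residual $D=\xi^+-\mathcal CT^+$ satisfies
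$$\partial_iT(t)(D)=0,\qquad i=1,\dots,m.\tag{5.3}$$

Suppose that $A_j\ne0$, say $(A_j)_{ll}>0$. Let $v$ be the $l$-th column of $A_j$ divided by $\sqrt{(A_j)_{ll}}$. It depends smoothly on $A_j$, and $A_j-vv^T$ is positive semidefinite with rank one less. Hence, for small $\tau$ of either sign,
$$T_\tau=T^+-\partial_v^2\delta_{\gamma_j}+\frac2{\tau^2}\big(\delta_{\gamma_j+\tau v}-\delta_{\gamma_j}-\tau\partial_v\delta_{\gamma_j}\big)\in K_p .$$
We have $\|T_\tau-T^+\|=O(\tau)$ and $(T_\tau-T^+)(D)=\tau\,\partial_v^3D(\gamma_j)/3+o(\tau)$. By (5.1), optimality forces $\partial_v^3D(\gamma_j)=0$.

No functional in (5.3) involves third derivatives. We thus have $m+1$ independent equations in $m$ unknowns, which Lemma 5.3 excludes. So all the $A_j$ vanish almost surely. □

**LEMMA 5.4.** *Let $D=\xi-\mathcal C\hat T$ and $\mathcal A=\{\gamma_1,\dots,\gamma_q,\eta_1,\dots,\eta_N\}$. Almost surely, $D$ has no contact point outside $\mathcal A$. At each point of $\mathcal A$, its Hessian in the free coordinates is nonsingular, and its derivative in each frozen coordinate is nonzero.*

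*Proof.* We add equations to (5.3), now with all $A_j=0$. Consider a point with $d$ free coordinates.

- A contact point outside $\mathcal A$ adds $d$ unknowns and $d+1$ equations.
- A singular Hessian at a point of $\mathcal A$ adds a unit null vector $v$, that is $d-1$ unknowns, and the $d$ equations $\partial_v\partial_lD=0$.
- A vanishing derivative in a frozen coordinate adds one equation and no unknown.

In each case the functionals are linearly independent and locally Lipschitz in $C^3(\Gamma)^*$, so Lemma 5.3 applies. □

The passage from such nondegeneracy to stability of the support is familiar in sparse deconvolution; see Duval and Peyré (2015).

**PROOF OF THEOREM 3.2.** I.i.d. random functions on a box, with square integrable Lipschitz norm, satisfy the central limit theorem for the uniform norm (Jain and Marcus (1975)). Applied to the derivatives of $\Phi$, this gives $\xi_n\to\xi$ in law in $C^3(\Gamma)$.

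Since $\mathbb EB^2<\infty$, we have $n^{-1/2}\max_iB(X_i)\to0$ in probability. Together with the law of large numbers in separable Banach spaces, this gives $\Delta_n\to0$. Fix $b$ with $\mathbb EB^21_{B>b}<\kappa/2$. By Skorokhod's theorem, we may assume that these convergences, and that of $P_nB^21_{B>b}$, hold almost surely. Each sample is then drawn from its conditional law given these statistics.

By Lemmas 5.1 and 5.2(i), $(T_n)$ is relatively compact and its limit points lie in $K_p$. Theorem 3.1 and Lemma 5.1(iii) provide competitors whose rescaled deviations tend to $\hat T$. By Lemma 5.2(ii), every limit point of $(T_n)$ therefore maximizes $Q_\xi$. Hence $T_n\to\hat T$, and (5.2) gives $D_n\to D$ in $C^3(\Gamma)$.

A limit of contact points of $D_n$ is a contact point of $D$. So the support of $\hat G_n$ eventually lies in any given neighborhood of $\mathcal A$.

Fix $\eta\in\mathcal A$. On a fixed small neighborhood of $\eta$, and for large $n$, the derivatives of $D_n$ in the frozen coordinates of $\eta$ do not vanish. The contact points in this neighborhood therefore lie in the face of $\eta$. On that face, the Hessian of $D_n$ is uniformly close to a fixed invertible matrix, so the gradient is injective near $\eta$. Thus $\hat G_n$ has at most one support point near $\eta$.

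Test the convergence $T_n\to\hat T$ against a cutoff function equal to $1$ near $\eta$. This shows that the support point exists and gives the limit of its weight. Testing against the cutoff times $\gamma-\gamma_j$ gives $\sqrt n\,\hat\pi_j(\hat\gamma_j-\gamma_j)\to b_j$.

Finally, write
$$T_n=\sqrt n\sum_j\pi_j(\delta_{\hat\gamma_j}-\delta_{\gamma_j})+\sigma_n.$$
The atoms and weights of $\sigma_n$ converge to those of $\sigma=\sum a_j\delta_{\gamma_j}+\sum\lambda_i\delta_{\eta_i}$. So (3.1) bounds $\limsup\sqrt n\,W_1$.

For the reverse inequality, take a 1-Lipschitz $u$ and $0<\varepsilon<1$. Define a function equal to $(1-\varepsilon)u(\eta_i)$ near $\eta_i$, and to $(1-\varepsilon)u(\gamma_j)+b_j\cdot(\gamma-\gamma_j)/|b_j|$ near $\gamma_j$, with $0/0=0$. It is 1-Lipschitz on a union of sufficiently small balls, so it has a 1-Lipschitz extension. Its integral against $T_n$ tends to $\sum|b_j|+(1-\varepsilon)\sigma(u)$. □

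### 5.3. The lower bound

Take $r=5$, so that $\beta\mapsto R_\beta$ is of class $C^2$ in norm. Give $\mathcal B$ a Riemannian distance. Let $\beta_0=(0,e_1)$ be the first coordinate line through $\gamma_1$. We first construct data $w$ for which an additional atom passes through $\gamma_1$.

**LEMMA 5.5.** *There are an open ball $\mathcal U\subset E$ and a Lipschitz map $w\mapsto(\ell,\lambda,\beta)$ on $\mathcal U$, with values in an arbitrarily small neighborhood of $(0,1,\beta_0)$, with the following properties. Put $T=\ell+\lambda R_\beta$ and $D=w-\mathcal CT$.*

(i) *$L$ annihilates $D$, $R_\beta D=0$, and $R_{\beta'}D\le-c\operatorname{dist}(\beta',\beta)^2$ for all $\beta'\in\mathcal B$.*

(ii) *The coordinate $t(w)$ of $\beta=(t,e)$ takes both signs on $\{w\in\mathcal U:G_0(w)=0\}$.*

*Proof.* Write $y=\gamma-\gamma_1$. Choose a smooth $D_0$ equal to $-(y_1^4+y_2^2+\dots+y_k^2)$ near $\gamma_1$, equal to $-|\gamma-\gamma_j|^2$ near the other $\gamma_j$, and negative elsewhere. The function $R_\beta D_0=D_0/\rho$ is negative on $\mathcal B$ except at $\beta_0$, where it has a nondegenerate maximum with value zero. Put $w_0=D_0+\mathcal CR_{\beta_0}$.

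The point $(0,1,\beta_0)$ is critical for $(\ell,\lambda,\beta)\mapsto Q_{w_0}(\ell+\lambda R_\beta)$. The second differential there is
$$-\|h_{dT}\|_H^2+d_\beta^2(R_\beta D_0).$$
The second term is negative if $d\beta\ne0$. The first is negative for any other nonzero variation, by (I$_r$). The implicit function theorem therefore gives a locally unique critical point, of class $C^1$ in $w$ near $w_0$.

The critical point equations say that $L$ annihilates $D$, and that $\beta'\mapsto R_{\beta'}D$ vanishes with its gradient at $\beta$. This function is $C^2$-close to $R_{\beta'}D_0$, which proves (i).

For (ii), replace $y_1^4$ by $y_1^2(y_1-\tau)^2$ near $\gamma_1$, using a fixed cutoff, and call the result $D_\tau$. Then $w_\tau=D_\tau+\mathcal CR_{(\tau,e_1)}$ tends to $w_0$ as $\tau\to0$. It satisfies $G_0(w_\tau)=0$ and has the critical point $(0,1,(\tau,e_1))$. Hence $t(w_\tau)=\tau$. □

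**LEMMA 5.6.** *For every $C_1$ there are $c,\varepsilon_0>0$ such that the following holds for large $n$ and $n^{-1/4}\le\varepsilon\le\varepsilon_0$. If*
$$\Delta_n\le C_1n^{-1/2},\qquad\xi_n\in\mathcal U,\qquad|t(\xi_n)|\le C_1\varepsilon,\tag{5.4}$$
*then $\sqrt n\,W_1(\hat G_n,G_0)>c/\varepsilon$.*

*Proof.* The first condition gives $P_nB^3\le C_1$. Hence $P_nB^21_{B>b}\le C_1/b$ and $\max_iB(X_i)=O(n^{1/3})$. By Lemma 5.2, $T_n$ is bounded, and on bounded sets the log-likelihood ratio equals $Q_{\xi_n}+O(n^{-1/2})$.

Let $T=\ell+\lambda R_{(t,e)}$ correspond to $w=\xi_n$ in Lemma 5.5, and put $\tilde T=\ell+\lambda R_{(0,e)}$. By (5.1),
$$Q_{\xi_n}(T)-Q_{\xi_n}(\tilde T)=O(\varepsilon^2).$$
Also $\tilde T(1)=T(1)=G_0(\xi_n-D)=0$.

Write $\tilde T=\ell+\frac\sigma2\partial_e^2\delta_{\gamma_1}$. Apply the construction of Lemma 5.1(iii) to $\ell$, and split the first atom into equal halves at $\tilde\gamma_1\pm(\sigma/\tilde\pi_1)^{1/2}n^{-1/4}e$. The third order terms cancel by symmetry, so the resulting $G\in\mathcal G_{q+1}$ satisfies $\sqrt n(G-G_0)=\tilde T+O(n^{-1/2})$. Since $l_n(\hat G_n)\ge l_n(G)$,
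$$Q_{\xi_n}(T)-Q_{\xi_n}(T_n)\le C\varepsilon^2 .$$

Let $\mu_n=\sqrt n\,\rho\,\hat G_n$. By (5.1) and Lemma 5.5(i),
$$\int\operatorname{dist}(\beta',\beta)^2\,d\mu_n(\beta')+\|h_{T_n}-h_T\|_H^2\le C\varepsilon^2 .$$
The distance from $h_T$ to $\{h_{\ell'}:\ell'\in L\}$ is bounded below, while that from $h_{T_n}$ is at most $C\mu_n(\mathcal B)$. For small $\varepsilon_0$ it follows that $\mu_n(\mathcal B)\ge c$.

By Markov's inequality, $\mu_n$ gives mass at least $c/2$ to $\{|\gamma-\gamma_1|\le C\varepsilon\}$. On this set $\rho\le C\varepsilon\min_j|\gamma-\gamma_j|$. Therefore
$$\sqrt n\,W_1(\hat G_n,G_0)\ge\sqrt n\int\min_j|\gamma-\gamma_j|\,d\hat G_n\ge c'/\varepsilon.\qquad□$$

**PROOF OF THEOREM 3.3.** We show that, for some $C_1$, the event (5.4) has probability at least $c\varepsilon$. Lemma 5.6 then gives the theorem, with bounded values of $x$ covered by monotonicity.

By (I$_r$) and the Hahn–Banach theorem, the functions $\mathbb E[u\Phi]$, with $u$ bounded, are dense in $E$. Also $G_0(\mathbb E[u\Phi])=\mathbb Eu$. By Lemma 5.5(ii), there are thus bounded centered functions $u_0,u_1$ such that $v_i=\mathbb E[u_i\Phi]$ lies in $\mathcal U$ and $t(v_0)<0<t(v_1)$. Define $u_s$ and $v_s$ for $0\le s\le1$ by linear interpolation, and let $a$ bound $|u_0|$ and $|u_1|$.

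Fix a Hilbertian Sobolev norm $|\cdot|$ that dominates the norm of $E$. By (M), $|\Phi|$ has all moments, and so $\sqrt n\,\Delta_n$ is tight. Consider the event $A_n$ on which $\|\xi_n\|<c_0$ and
$$\sqrt n\,\Delta_n+P_n|\Phi|^3+\sqrt n\,|P_nu_0|+\sqrt n\,|P_nu_1|\le C_2 .\tag{5.5}$$
A centered Gaussian measure on a separable Banach space charges every ball about the origin. For any $c_0>0$, we can therefore choose $C_2$ so that $\liminf\mathbb P(A_n)>0$.

If $c_0$ is small, then on $A_n$ the segment $\xi_n+v_s$ stays inside $\mathcal U$, at a fixed distance from its boundary, and $t$ changes sign along it. Since $t$ is Lipschitz, the set
$$I=\{s\in[0,1]:|t(\xi_n+v_s)|\le\varepsilon\}$$
has measure at least $c\varepsilon$.

For each $s$, construct a new sample as follows. Independently, with probability $a/\sqrt n$, replace each observation by a fresh draw from the density $(1+u_s/a)g_0$. The new sample is i.i.d. with density $(1+u_s/\sqrt n)g_0$. Denote its law by $\mathbb P_s$ and its empirical process by $\xi_n^s$.

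Condition on an original sample in $A_n$. The difference $\xi_n^s-\xi_n$ has mean $v_s-a\xi_n/\sqrt n$, and variance $O(n^{-1/2})$ in the Hilbert norm. The expected number of replacements is $a\sqrt n$, so the left side of (5.5) changes by $O(1)$ in expectation. Hence, with conditional probability at least $1/2$,
$$\|\xi_n^s-\xi_n-v_s\|\le Cn^{-1/4},$$
and the new sample satisfies (5.5) with a larger constant.

For $C_1$ large, let $\mathcal E$ be the event that (5.4) holds and $\sqrt n\,|P_nu_i|\le C_1$ for $i=0,1$. Integrating over $s\in I$ gives
$$\int_0^1\mathbb P_s(\mathcal E)\,ds\ge c\varepsilon .$$
On $\mathcal E$ we have $d\mathbb P_s/d\mathbb P\le\exp(\sqrt n\,P_nu_s)\le e^{C_1}$. Thus $\mathbb P(\mathcal E)\ge c\,e^{-C_1}\varepsilon$. □

### 5.4. The upper bound

We use three standard inequalities. Let $U_i$ be i.i.d. centered variables in a Hilbert space. For $s\ge2$,
$$\mathbb E\Big|n^{-1/2}\sum_{i\le n} U_i\Big|^s\le C_s\mathbb E|U_1|^s.$$
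If moreover $|U_i|\le b$, Bernstein's inequality holds:
$$\mathbb P\Big(\Big|\sum_{i\le n}U_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2n\mathbb E|U_1|^2+2bt}\Big).$$
For both, see Pinelis (1994). The third is Esseen's inequality (Esseen (1968)): a random vector of $\mathbb R^m$ with characteristic function $\psi$ lies in a given cube of side $\varepsilon$ with probability at most
$$(C\varepsilon)^m\int_{[-1/\varepsilon,1/\varepsilon]^m}|\psi| .$$

The proof is a quantitative version of Lemma 5.3. Divided differences keep the equations nondegenerate when atoms collide; compare the use of interpolation by Wu and Yang (2020).

**PROOF OF THEOREM 3.4.** We may assume that $n$ is large and $x\le\sqrt n\operatorname{diam}\Gamma$. Events of probability $O(1/n)$ can then be ignored. The notations $\|T\|$ and $B$ refer to $C^3(\Gamma)$. Put $\delta=n^{-1/4}$.

*Step 1: norms and remainders.* Let $p_n=p$ if $p<\infty$, and $p_n=\lceil\sqrt{\log n}\rceil$ otherwise. Put $r=2p_n+4$, so that $e^{Cr\log r}=n^{o(1)}$ for every $C$. Define the Hilbert norm
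$$|u|^2=\sum_{l\le r+1}\frac1{(2C_0)^{2l}\,l!}\int_\Gamma(u^{(l)})^2,$$
with $C_0=1$ if $p<\infty$. By (A), or by (M) if $p<\infty$, and by the Sobolev inequality on an interval,
$$\mathbb E|\Phi|^2\le C,\qquad\mathbb E|\Phi|^s=n^{o(1)}\ \text{ for each }s,\qquad\|u^{(l)}\|_\infty\le C^{l+1}\sqrt{l!}\,|u|\ \text{ for }l\le r.\tag{5.6}$$
Constants do not depend on $n$ or on the indices. In particular, $|\mathcal CS|$ is at most $C$ times the norm of $S$ dual to $|\cdot|$.

Fix $b$ with $\mathbb EB^21_{B>b}\le\kappa/8$. Let $\Omega_n$ be the event on which
$$\max_i|\Phi(X_i)|\le n^{1/30},\qquad|P_n(\Phi\otimes\Phi)-\mathbb E(\Phi\otimes\Phi)|\le n^{-1/3},\qquad P_nB^21_{B>b}\le\kappa/4,$$
where the middle norm is the Hilbert–Schmidt norm. The moment inequality and (5.6) give $\mathbb P(\Omega_n^c)=O(1/n)$.

To remove the degeneracy $G_0(\xi_n)=0$, take independent random signs $\zeta_i$ and put
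$$\Psi_i=\Phi(X_i)-1+\zeta_i,\qquad\xi_n^+=n^{-1/2}\sum_i\Psi_i,\qquad T_n^+=T_n+G_0(\xi_n^+)\,G_0 .$$
Then $\xi_n^+-\mathcal CT_n^+=\xi_n-\mathcal CT_n$. Write $\xi_n^+=\xi'+\xi''$, summing over the two halves of the sample. Truncation at $n^{1/30}$ and Bernstein's inequality give
$$\mathbb P(|\xi'|>y)+\mathbb P(|\xi''|>y)\le Ce^{-cy}+C/n.\tag{5.7}$$

For $1\le y\le\log^2n$, let $\Omega_n(y)=\Omega_n\cap\{|\xi_n^+|\le y\}$. On this event, Lemma 5.2(i) and (5.2) give
$$\|T_n\|+\|T_n^+\|\le Cy,\qquad|D_n-\xi_n^++\mathcal CT_n^+|\le\delta.\tag{5.8}$$

*Step 2: small ball probabilities.* For $m\le r$ and $z\in\Gamma^m$, define the normalized divided differences
$$S_i(z)u=\sqrt{(i-1)!}\;u[z_1,\dots,z_i],\qquad S(z)=(S_i(z))_{i\le m}.$$
Repeated nodes are allowed. The Hermite–Genocchi formula and (5.6) give
$$|S_i(z)u|\le C^i|u|,\qquad|S_i(z)u-S_i(z')u|\le C^i|u|\,|z-z'|_\infty.\tag{5.9}$$

For $v\in\mathbb R^m$, the variable $v\cdot S(z)\Psi_1$ has variance $\|h_{v\cdot S(z)}\|_H^2$. We claim that this is at least $C^{-m}|v|^2$.

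If $p<\infty$, the claim follows from (I$_r$) and compactness in $z$, since the $S_i(z)$ are linearly independent. Under (A), consider the Newton polynomial $\omega_i(\gamma)=\prod_{l<i}(\gamma-z_l)$. It equals $\langle u,\varphi_\gamma\rangle_H$ for some $u$ with $\|u\|_H\le C^i\sqrt{(i-1)!}$. Since $v\cdot S(z)\omega_i=v_i\sqrt{(i-1)!}$, the Cauchy–Schwarz inequality gives $|v_i|\le C^i\|h_{v\cdot S(z)}\|_H$. This proves the claim.

The third absolute moment of $v\cdot S(z)\Psi_1$ is at most $n^{o(1)}|v|^3$. For $|v|_\infty\le n^{1/4}$, a Taylor expansion therefore bounds the characteristic functions of $S(z)\xi'$ and $S(z)\xi''$ by $\exp(-C^{-m}|v|^2)$. Esseen's inequality yields, for every cube $J$ of side $\varepsilon\ge\delta$,
$$\mathbb P\big(S(z)\xi_n^+\in J\ \big|\ \text{either half of the sample and its signs}\big)\le C^{m^2}\varepsilon^m.\tag{5.10}$$

*Step 3: there are few atoms.* This step concerns only $p=\infty$. Put $y=\log^2n$. Suppose that $\Omega_n(y)$ holds and that $\hat G_n$ has at least $p_n$ interior support points. Let $z$ list $p_n$ of them, each twice, so that $m=2p_n$. By Lemma 5.2(iii), $S(z)D_n=0$.

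Put $s=\lfloor p_n/2\rfloor$, $\varepsilon=(s!)^{-1/2}\ge\delta$ and $z^0=(\gamma_1,\dots,\gamma_1)$. Applying $T_n^+$ to the Taylor expansion of $u$ at $\gamma_1$ gives
$$\Big|T_n^+u-\sum_{i\le s}c_iS_i(z^0)u\Big|\le C^sy\,\varepsilon\,|u|,\qquad|c_i|\le C^iy.$$

Round the $s$ coefficients and the $p_n$ support points to a grid of mesh $\varepsilon$. By (5.8) and (5.9), at the rounded point, $S(z)\xi_n^+$ lies in a cube of side $C^my\varepsilon$ determined by that point. There are at most $(C^sy/\varepsilon)^s(C/\varepsilon)^{p_n}$ grid points. By (5.10), the event has probability at most
$$C^{p_n^2}\,y^{3p_n}\,\varepsilon^{p_n/2}\le\exp(-c\,p_n^2\log p_n)=O(1/n).$$
We may thus assume, for every $p$, that $\hat G_n$ has at most $p_n+1$ atoms.

*Step 4: a large error requires a nearby additional atom.* Work on $\Omega_n(y)$, and put $d(\gamma)=\min_j|\gamma-\gamma_j|$. Testing $T_n$ against $\rho$ and $\chi_j$ gives
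$$\int d^2\,d\hat G_n\le Cy/\sqrt n,\qquad\int\chi_j\,d\hat G_n\ge\pi_j/2 .$$
So the atom $\theta_j$ nearest to $\gamma_j$ satisfies $|\theta_j-\gamma_j|\le Cy\delta$. In particular, the $\theta_j$ are distinct and interior. Call the other atoms $\eta_1,\dots,\eta_N$, and put $d_0=\min(1,\min_id(\eta_i))$.

If $u$ is 1-Lipschitz and $u(\gamma_1)=0$, then $|u-\sum_ju(\gamma_j)\chi_j|\le Cd$. Hence
$$\sqrt n\,W_1\le C\sqrt n\int d\,d\hat G_n+Cy .$$
By the Cauchy–Schwarz inequality, this is at most $Cy/\delta$.

It is also at most $Cy/d_0$. Indeed, the $\eta_i$ contribute at most $Cy/(d_0\sqrt n)$ to the integral. Testing $T_n$ against $\chi_j(\gamma)(\gamma-\gamma_j)$ gives the same bound for the contribution of $\theta_j$. Consequently $\sqrt n\,W_1>x$ implies
$$\delta\le Cy/x\qquad\text{and}\qquad d_0\le Cy/x.\tag{5.11}$$

*Step 5: counting.* Fix $N$ and the set of endpoints of $\Gamma$ that are atoms. Let $N'$ be the number of interior $\eta_i$. Put $s=2q+N$ and $m=s+N'$, so that $m\le\min(2s,r)$.

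The functional $T_n^+$ is a combination of point masses at the $s$ nodes
$$z'=(\gamma_1,\theta_1,\dots,\gamma_q,\theta_q,\eta_1,\dots,\eta_N).$$
Newton's interpolation formula at these nodes gives
$$T_n^+=\sum_{i\le s}c_iS_i(z'),\qquad|c_i|=\frac{|T_n^+\omega_i|}{\sqrt{(i-1)!}}\le\frac{C^iy}{\sqrt{(i-1)!}}.$$

Let $z\in\Gamma^m$ consist of $\theta_1,\theta_1,\dots,\theta_q,\theta_q,\eta_1,\dots,\eta_N$, followed by the interior $\eta_i$ once more. By Lemma 5.2(iii), $S(z)D_n=0$.

Replace each $\theta_j$ by $\gamma_j$, and round the $c_i$ and the interior $\eta_i$ to a grid of mesh $\delta$. Denote the resulting nodes by $\bar z$ and the coefficients by $\bar c_i$. Under this operation, $z'$ becomes the first $s$ entries of $\bar z$. By (5.8) and (5.9),
$$\Big|S(\bar z)\Big(\xi_n^+-\mathcal C\sum_{i\le s}\bar c_iS_i(\bar z)\Big)\Big|_\infty\le C^my^2\delta.\tag{5.12}$$

The number of grid points compatible with (5.11) is at most
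$$\frac yx\;C^m\,\delta^{-N'}\prod_{i\le s}\frac{C^iy}{\delta\sqrt{(i-1)!}}.$$
Each factor in the product exceeds one, because $r!=n^{o(1)}$. The factor $y/x$ arises as follows. If $y/x$ is small, (5.11) confines one interior $\eta_i$ to a set of length $Cy/x$, and bounds the mesh by the same quantity. Otherwise this factor only changes the constant.

The power of $\delta$ in this count is $-m$, and it cancels the power in (5.10). So, conditionally on either half, the probability that (5.12) holds at one of these grid points is at most
$$\frac1x\,C^{s^2}y^{Cs}\prod_{i\le s}\frac1{\sqrt{(i-1)!}}.\tag{5.13}$$

Now let $y$ be the smallest power of two that is at least $\max(1,2|\xi'|,2|\xi''|)$. By (5.7), $y\le\log^2n$ except with probability $O(1/n)$. If $y>1$, one of $\xi',\xi''$ has norm greater than $y/4$. We condition on that half and apply (5.13).

For $s\le r$, the sum over dyadic $y\le\log^2n$ satisfies
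$$\sum_y\big(Ce^{-cy}+C/n\big)\,y^{Cs}\le(Cs)^{Cs}+n^{-1+o(1)}\le C'^{\,s^2}.$$
Summing over $N$ and over the four possible sets of endpoints, we obtain
$$\mathbb P\big(\sqrt n\,W_1>x\big)\le\frac Cn+\frac1x\sum_{s\ge1}C^{s^2}\prod_{i\le s}\frac1{\sqrt{(i-1)!}}.$$
The product is $\exp(-(\tfrac14+o(1))s^2\log s)$, so the series converges. □
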